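# On Learning DNF Formulae and Visual Concepts with Super-Polynomially Many Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kushilevitz and Roth proved that a class of DNF formulae is learnable in the mistake-bound model if, from a positive example, one can list polynomially many candidates for a term that it satisfies. We prove the same conclusion when the candidates are given only implicitly, as all conjunctions of one monomial from each of $O(\log n)$ lists of bounded VC dimension. An example may then have $n^{\Theta(\log n)}$ explanations, and the learner still runs in polynomial time. The result extends to weighted majorities of terms and to sequences with wrong labels. As consequences, we learn unions of polynomially many boxes in logarithmic dimension without membership queries, visual concepts over super-polynomial families of shapes, and collections of patterns under logarithmic obstruction noise.

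**Keywords:** Computational Learning, DNF, Mistake Bounds, VC Dimension, Visual Concepts

## 1. Introduction

Few subclasses of DNF are known to be learnable in polynomial time from examples alone, although the question goes back to (Valiant, 1984). A general sufficient condition was given in (Kushilevitz & Roth, 1996). A class is *polynomially explainable* if an efficient algorithm, given a positive example, produces a list of monomials that has a noticeable chance of containing a term of the target. The main theorem of that paper states that such classes are learnable in the (expected) mistake-bound model.

The condition forces every example to satisfy only polynomially many of the admissible monomials. Replacing the original learner by Winnow (Littlestone, 1988; Blum, 1992; Blum, Hellerstein, & Littlestone, 1995) reduces the number of mistakes. It does not remove this restriction, since each explanation must still be processed.

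Several results handle many candidates implicitly. Unions of boxes are learnable on-line when the dimension is constant (Maass & Warmuth, 1998), or when each box depends on a constant number of coordinates (Beimel & Kushilevitz, 1998). The composition theorems of (Ben-David, Bshouty, & Kushilevitz, 1997) and (Bshouty, 1998) are the closest to our work. They learn arbitrary combinations of concepts drawn from a *single* learnable class of constant VC dimension. When each term has $d$ independent parts, these methods have an exponent that grows with $d$.

If the parts are intervals, the standard dyadic decomposition costs a factor $(\log n)^{O(d)}$, which is polynomial up to $d=O(\log n/\log\log n)$. The same threshold appears in (Atıcı & Servedio, 2008), where each box may choose its own coordinates, but the distribution is uniform and membership queries are allowed. Algorithms for general DNF, such as that of (Klivans & Servedio, 2004), take super-polynomial time.

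We show that $d$ parts cost only a factor $2^{O(d)}$, and that the parts need no geometric structure. It suffices that each comes from a list of bounded VC dimension. This strictly extends the theorem of Kushilevitz and Roth, which is the case of one list with one member.

For a known distribution, our construction combines chaining (Dudley, 1978) with multidimensional divide-and-conquer (Bentley, 1980). The counting is of the kind used for range searching in logarithmic dimension (see Chan, 2017). The main difficulty is to do this on-line without losing a logarithmic factor for each part. On-line covers are known (see Alon et al., 2021), but their size is exponential in the Littlestone dimension. We construct covers whose exponent depends only on the VC dimension, and in which each concept seldom changes its representative. The construction uses iterative reweighting, in the spirit of (Chazelle & Welzl, 1989).

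Section 2 fixes the model. Section 3 states and proves the main theorem and gives examples. Section 4 treats visual concepts, Section 5 treats noise, and Section 6 discusses the limits of the result.

## 2. Preliminaries

The instance space is $X=\{0,1\}^n$, and $\log$ is to base 2. An on-line learner receives examples one at a time, predicts the label of each, and is then given the label. A class is *mistake-bound learnable* if some learner uses polynomial time per example and makes polynomially many mistakes on every target and every sequence. It is *expected mistake-bound learnable* if the bound holds in expectation over the learner's coins. Both imply PAC-learnability (Haussler et al., 1991).

For a set $\mathcal M$ of monomials and a polynomial $p=p(n)$, let $\mathcal C_{\mathcal M}$ be the class of disjunctions of at most $p$ members of $\mathcal M$.

A *table* $(Z,H)$ is a finite set $Z$ together with a nonempty, explicitly listed set $H$ of functions $Z\to\{0,1\}$. Its *size* is $\max(|Z|,|H|)$, and its *dimension* is the VC dimension of $H$. Given several tables, a *tuple* $h$ consists of one function $h_i$ from each, and we write $h(z)=\prod_i h_i(z^{(i)})$ for $z=(z^{(i)})_i\in\prod_iZ_i$.

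We use two facts about a class $H$ of VC dimension at most $v$.

**FACT 1** (Haussler, 1995) *For any distribution and any $0<\delta\le1$, a subset of $H$ whose members pairwise disagree with probability more than $\delta$ has at most $e(v+1)(2e/\delta)^v$ members.*

A maximal such subset, which can be found greedily, is called a *$\delta$-cover*. Every member of $H$ disagrees with some member of the cover with probability at most $\delta$.

**FACT 2** (Sauer, 1972; Assouad, 1983) *Any $Q$ members of $H$ jointly take at most $(Q+1)^{2^{v+1}}$ different vectors of values.*

## 3. The DNF Problem

Suppose that a term reads an unknown prefix of each of $\log n$ blocks of variables. A positive example determines the signs of the literals but leaves all the lengths open. There are too many candidates to list, but they form a product of short and simple lists. The following definition captures this situation.

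**Definition.** A *product explanation* is a sequence $L_1,\dots,L_d$ of lists of monomials. It *explains* every monomial $m_1\wedge\dots\wedge m_d$ with $m_i\in L_i$. The class $\mathcal C_{\mathcal M}$ is *product explainable* if there are a constant $v$, a polynomial $g(n)$, and a polynomial-time, possibly randomized, algorithm $\mathcal A$ such that:

- On every input, $\mathcal A$ outputs a collection of product explanations. Each has $O(\log n)$ lists, and each list has VC dimension at most $v$.
- If $m\in\mathcal M$ and the input satisfies $m$, then with probability at least $1/g(n)$ one of the outputs explains $m$.

Every polynomially explainable class is product explainable. To see this, apply the definition of Kushilevitz and Roth to the one-term formula $m$, and regard each monomial that is output as a list of length one.

**THEOREM 1** *Every product explainable class $\mathcal C_{\mathcal M}$ is expected mistake-bound learnable. If $g(n)\equiv1$, it is mistake-bound learnable.*

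We prove a more general statement, in which the terms need not be monomials. Fix a constant $v\ge 1$. A *$(d,\ell)$-frame*, where $d\ge1$ and $\ell\ge2$, consists of $d$ tables $(Z_i,H_i)$ of size at most $\ell$ and dimension at most $v$, together with circuits $\pi_i:X\to Z_i$. Its *products* are the functions $x\mapsto\prod_ih_i(\pi_i(x))$ with $h_i\in H_i$. The frame *$s$-explains* a boolean function that is a sum of at most $s$ of its products.

**THEOREM 2** *Fix $v$ and $\eta>0$, and let $p,q,g,s$ be positive integers. Let $\mathcal U$ be a family of boolean functions, and let $\mathcal A$ be an algorithm that on every input outputs at most $q$ $(d,\ell)$-frames. Suppose that whenever $u\in\mathcal U$ and $u(y)=1$, with probability at least $1/g$ some frame in $\mathcal A(y)$ $s$-explains $u$. Then there are a number*

$$T\le(2^d\log\ell)^{O(1)}\,\bigl(p^2s^2\log(2qg)\bigr)^{1+\eta}$$

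*and a learner with the following properties. Let the target be $f=[\sum_jw_ju_j\ge\theta]$, where $u_j\in\mathcal U$, the $w_j$ and $\theta$ are integers, and $\sum_j|w_j|\le p$. Let $\nu$ be the number of wrong labels in the sequence.*

- *The expected number of mistakes is at most $2T+24p\,\mathbb E[\nu]$.*
- *If $g=1$, the number of mistakes is always at most $T+12p\nu$.*
- *The learner changes its state only on mistakes. Its time per example is polynomial in $n,2^d,\ell,p,q,g,s$ and the running time of $\mathcal A$.*

Fix a rational $0<\gamma\le1/4$ with $1/(1-3\gamma)\le1+\eta$. All implicit constants in the proof depend only on $v$ and $\gamma$.

The aim of Sections 3.1–3.3 is to compute, on-line, polynomially many features of a stream of $T$ points, so that every product is a sum of about $2^{O(d)}T^\gamma$ of them. Labels play no role there. Section 3.4 runs a linear learner on these features.

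### 3.1. Approximations That Seldom Change

Let $G$ be a finite set of *clients* and $Z$ a finite set of points. A *scheme* is any object that specifies, for each client, the points on which that client *fails*. For example, the scheme may be a cover, and a function fails where it differs from its nearest member of the cover.

**LEMMA 1** *Let $|G|,|Z|\le2^\Lambda$ for an integer $\Lambda\ge1$, and let $0<\epsilon\le1$. Suppose that an oracle, given a distribution on $Z$, returns a scheme in which every client fails with probability at most $\epsilon/4$. Then a deterministic algorithm can read any stream $z_1,z_2,\dots$ of at most $T$ points, and keep each client either assigned to a scheme or permanently retired, so that:*

*(a) A client assigned to a scheme after step $t$ fails under it on at most $\epsilon T$ of $z_1,\dots,z_t$.*

*(b) Each client changes its state at most $\Lambda$ times.*

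*(c) The number of oracle calls plus the number of retired clients is at most $32\Lambda^2/\epsilon$.*

*Apart from the oracle, the time is polynomial in $|G|,|Z|,\Lambda,T$ and $1/\epsilon$.*

**Proof:** Let $\delta=\epsilon/4$, and let $R$ be the least power of two with $R\ge2\Lambda/\delta$. Thus $R<16\Lambda/\epsilon$. Put $N_j=2^{\Lambda-j}$, and let $j^*\le\Lambda$ be the least $j\ge0$ with $N_j\le R$. Each client has a level, initially 0. The clients at level $j^*$ are the retired ones.

At a level $j<j^*$, clients are grouped in order of arrival into batches of $N_j/R$, and each batch has its own scheme. Let $f_k(z)\in[0,1]$ be the number of clients ever placed in batch $k$ that fail on $z$ under its scheme, divided by $N_j/R$. When batch $k$ is opened, its scheme is obtained by calling the oracle on the distribution proportional to

$$w_k(z)=\prod_{k'<k}\bigl(1+f_{k'}(z)\bigr).$$

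After each point is read, any client that violates (a) moves up one level. This is repeated until (a) holds.

We claim that at most $N_j$ clients ever reach level $j$. This is clear for $j=0$. Suppose it holds for some $j<j^*$, so that this level has at most $R$ batches. The oracle's guarantee holds for all clients, and hence for whichever ones join batch $k$. Therefore $\sum_zw_{k+1}(z)\le(1+\delta)\sum_zw_k(z)$, even if the batch is incomplete. Since $2^f\le1+f$ on $[0,1]$, every $z$ satisfies

$$\sum_kf_k(z)\le\log\bigl(|Z|(1+\delta)^R\bigr)\le\Lambda+\delta R\log e\le2\delta R.$$

So on any one point, at most $2\delta N_j$ clients fail under their level-$j$ schemes. Over the whole stream there are at most $\epsilon TN_j/2$ such failures. Each client that leaves level $j$ accounts for more than $\epsilon T$ of them, so at most $N_j/2$ clients leave. This proves the claim.

Now (b) holds because $j^*\le\Lambda$. There are at most $\Lambda R$ oracle calls and at most $R$ retired clients, which gives (c). ■

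### 3.2. Products under a Known Distribution

**LEMMA 2** *Let $(Z_i,H_i)$, $1\le i\le b$, be tables of dimension at most $v$ with $|H_i|\le Q$. Let $\mu$ be any distribution on $Z=\prod_iZ_i$, and let $K\ge1$ be an integer. One can construct at most $Q\,2^{O(K+b)}$ functions $\phi:Z\to\{-1,0,1\}$, called leaves, each with a depth $i(\phi)\le b$, such that:*

*(a) Each leaf is marked either main or light. Main leaves have depth $b$, and light leaves satisfy $\mu(\phi\ne0)\le2^{-K}$.*

*(b) For every tuple $h$ there is an identity on $Z$,*

$$h=\sum_\phi\ \phi\prod_{i>i(\phi)}h_i,$$

*in which the sum has at most $\binom{K+b}{b}$ leaves.*

*The time is polynomial in $2^{K+b}$, $Q^b$, $|Z|$ and the description length of $\mu$.*

**Proof:** We build a tree with nodes $(i,j,\phi)$, maintaining $\mu(\phi\ne0)\le2^{-j}$. The root is $(0,0,1)$. A node with $j=K$ is a light leaf, and a node with $j<K$ and $i=b$ is a main leaf.

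Consider any other node. Condition $\mu$ on $\phi\ne0$, or take any distribution if this event is null. For $1\le k\le K-j$, choose a $2^{-k-1}$-cover of $H_{i+1}$ under this distribution. For $a\in H_{i+1}$, let $a_k$ be its nearest member of that cover. Also put $a_0=0$ and $a_{K-j+1}=a$. The children of the node are the distinct triples

$$\bigl(i+1,\ j+k,\ \phi\cdot(a_{k+1}-a_k)\bigr),\qquad a\in H_{i+1},\quad0\le k\le K-j.$$

We call $k$ the *increment* of the child. The invariant is immediate for $k=0$. For $k\ge1$ it holds because $a_k$ and $a_{k+1}$ each differ from $a$ with conditional probability at most $2^{-k-1}$.

The increments on a path to a leaf, padded with zeros, form $b$ nonnegative integers with sum at most $K$. A path stops early only when its sum first reaches $K$, so padding loses no information. There are thus at most $\binom{K+b}{b}\le 2^{K+b}$ increment sequences.

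By Fact 1, a node has $2^{O(k+1)}$ children of increment $k<K-j$. It has at most $Q$ children of increment $K-j$, and these are leaves. Hence each increment sequence leads to at most $Q\,2^{O(K+b)}$ leaves, which gives the bound on their number.

For (b), start at the root and repeatedly substitute $a=\sum_k(a_{k+1}-a_k)$ with $a=h_{i+1}$. This uses one leaf for each increment sequence. ■

### 3.3. Products on a Stream

Applying Lemma 1 to one table after another would lose a power of $\log\ell$ for each table. Applying it to all tuples at once would require $\ell^d$ clients. We therefore group the tables into blocks, just long enough to absorb the logarithmic loss. Within a block we use Lemma 1 twice: first to shrink the tables, and then on the tuples of the shrunken tables.

In the next lemma all tables have size at most $\ell$, have dimension at most $v$, and contain the constant function 1. Put $\Lambda=\lceil\log\ell\rceil$. Let $b$ be the least positive integer such that $B=2^b$ satisfies

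$$B^\gamma\ge100\,b^2\Lambda^2.\tag{1}$$

Then $b=O(\log2\Lambda)$ and $B=(2\Lambda)^{O(1)}$.

**LEMMA 3** *There is an integer constant $c\ge 1$ with the following property. Given $b$ tables and $T\ge1$, a deterministic algorithm reads a stream of at most $T$ points of $\prod_iZ_i$. After reading $z_t$ it outputs a value $\psi(t)\in\{-1,0,1\}$ for each member $\psi$ of a fixed collection of pieces. Each piece has a rank $k\ge0$ with $B^k\le T$, and:*

*(a) There are at most $B^{c(k+1)}$ pieces of rank $k$. Each is nonzero in at most $T/B^k$ steps.*

*(b) For every stream and tuple $h$ there is a list of triples $(\psi,I,h')$, each consisting of a piece, a time interval and a tuple, such that for all $t$,*

$$h(z_t)=\sum_{(\psi,I,h')}[t\in I]\;\psi(t)\;h'(z_t).$$

*At most $B^c$ of the triples have a piece of rank 0, and in these $h'=(1,\dots,1)$. The ranks $k$ in the remaining triples satisfy $\sum B^{-\gamma k}\le1/2$.*

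*The time is polynomial in $\ell$ and $T$.*

**Proof:** Room for the pieces is reserved in advance, and a piece is 0 until it is created. We enforce the second part of (a) by *cutting off* a piece of rank $k$: it is set to 0 once it has been nonzero $\lfloor T/B^k\rfloor$ times. Pieces with $B^k>T$ then vanish, and are dropped together with their triples. We will check that cutting off never changes a value used in (b).

*Step 1: shrinking the tables.* Let $k^*\ge1$ be least with $B^{k^*}>T$. For each $i\le b$ and $1\le k\le k^*$, run Lemma 1 on the $i$-th coordinates of the stream, with clients $H_i$ and $\epsilon=B^{-k}/2$. Call this run $(i,k)$.

A scheme in this run is an $\epsilon/4$-cover, whose members we call *centres*. The centre of a client is its nearest member of the cover, and the client fails where the two differ. A retired client becomes its own centre. By Fact 1 and Lemma 1(c), the run has at most

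$$64\Lambda^2B^k\cdot e(v+1)(16eB^k)^v=B^{O(k)}$$

centres altogether. For $1\le k<k^*$, each difference between a centre of run $(i,k+1)$ and a centre of run $(i,k)$ becomes a piece of rank $k$ as soon as both exist. Its value at step $t$ is its value at $z_t$. This gives $B^{O(k)}$ pieces of rank $k$.

Fix $h$. Let $a^t_{i,k}$ be the centre of $h_i$ in run $(i,k)$ after step $t$, and let $a^t=(a^t_{1,1},\dots,a^t_{b,1})$. In run $(i,k^*)$ we have $\epsilon T<1$, so $a^t_{i,k^*}$ agrees with $h_i$ at $z_t$. Telescoping, first over $i$ and then over $k$, gives at the point $z_t$

$$h=a^t+\sum_{i=1}^b\ \sum_{k=1}^{k^*-1}\bigl(a^t_{i,k+1}-a^t_{i,k}\bigr)\prod_{j<i}a^t_{j,1}\prod_{j>i}h_j.\tag{2}$$

By Lemma 1(a), the function $a^t_{i,k+1}-a^t_{i,k}$ is nonzero on at most $(B^{-k-1}+B^{-k})T/2\le T/B^k$ of $z_1,\dots,z_t$. Its value at step $t$ is therefore not affected by the cut-off. The factor that multiplies it is a tuple, with the constant 1 in position $i$.

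The summand with indices $i,k$ depends on at most $b+1$ runs. By Lemma 1(b), time splits into at most $(b+1)\Lambda+1\le3b\Lambda$ intervals on which its piece and tuple are fixed. Thus the double sum in (2) gives at most $3b^2\Lambda$ triples of each rank $k\ge1$. By (1), they contribute at most

$$3b^2\Lambda\sum_{k\ge1}B^{-\gamma k}\le1/4$$

to the sum in (b).

*Step 2: decomposing $a^t$.* Begin a new *phase* at step 1, and at every step in which some run $(i,1)$ acquires a new centre. By Lemma 1(c) there are at most $1+64b\Lambda^2B\le B^2$ phases.

Within a phase, the set $H_i'\subseteq H_i$ of centres created so far by run $(i,1)$ is fixed, and has size $B^{O(1)}$. Let $Z_i'$ be obtained from $Z_i$ by identifying points that $H_i'$ does not distinguish. By Fact 2, $|Z_i'|\le B^{O(1)}$. Hence $G=\prod_iH_i'$ and $Z'=\prod_iZ_i'$ have size at most $2^{O(b^2)}$, and also at most $2^{b\Lambda}$. Throughout the phase, $a^t\in G$.

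Choose an integer constant $\kappa$ such that $\gamma\kappa\ge\sigma+5$, where $\sigma=\log(e(2\kappa+1))$. Put $K=2\kappa b$, so that $\binom{K+b}{b}\le B^\sigma$.

In each phase, run Lemma 1 afresh on the points of that phase, with clients $G$, point set $Z'$, length bound $T$, $\epsilon=B^{-\kappa}$, and $b\Lambda$ in place of $\Lambda$. The oracle is Lemma 2. A client fails wherever some light leaf in its identity is nonzero. This has probability at most $B^\sigma2^{-K}=B^{\sigma-2\kappa}\le\epsilon/4$, as Lemma 1 requires.

The main leaves of the schemes become pieces of rank 0, and so do the retired tuples, regarded as functions. The light leaves become pieces of rank $\kappa$. All these pieces are 0 outside their phase. By Lemmas 1(c) and 2, there are $B^{O(1)}$ of them over all phases.

At step $t$, either $a^t$ is retired and is itself a piece, or we expand it by the identity of its current scheme. A light leaf in that identity is nonzero only where $a^t$ fails. By Lemma 1(a), it has been nonzero in at most $T/B^\kappa$ steps of the phase up to and including $t$. So again the cut-off has no effect.

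The phases and the changes of $a^t$ divide time into at most $B^2+b\Lambda$ intervals. Within each of these, the client $a^t$ has at most $b\Lambda+1$ successive states. This makes at most $B^3$ intervals, and so at most $B^{3+\sigma}$ triples. Those of rank 0 have $h'=(1,\dots,1)$. Those of rank $\kappa$ contribute at most $B^{3+\sigma-\gamma\kappa}\le B^{-2}\le1/4$ to the sum in (b).

This proves (a) and (b) for a large enough $c$. The time is polynomial because $2^{O(b^2)}=2^{O(\log^22\Lambda)}=O(\ell)$. ■

**LEMMA 4** *Given $d$ tables of size at most $\ell$ and dimension at most $v$, a deterministic algorithm can read a stream of at most $T$ points and output, after each $z_t$, features $\phi_1(t),\dots,\phi_J(t)\in\{-1,0,1\}$ with the following property. For every stream and every tuple $h$, the sequence $h(z_t)$ is a sum of at most $W$ sequences $[t\in I]\,\phi_j(t)$, with $I$ an interval. Here*

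$$W\le(2^d\log\ell)^{O(1)}\,T^\gamma,\qquad J\le(2^d\,T\log\ell)^{O(1)},$$

*and the time is polynomial in $2^d$, $\ell$ and $T$.*

**Proof:** Add the constant 1 to each table. This raises $v$ and $\ell$ by at most one. Pad with one-point tables to obtain $\lceil d/b\rceil$ blocks of $b$ tables.

We define a procedure $P(r,T)$ for the last $r$ blocks. The procedure $P(0,T)$ outputs the single feature 1. For $r\ge1$, it runs Lemma 3 on the first of its $r$ blocks. For each piece $\psi$, it passes the points $z_t$ with $\psi(t)\ne0$ to a separate recursive call. This call is $P(r-1,T)$ if $\psi$ has rank 0, and $P(r,\lfloor T/B^k\rfloor)$ if $\psi$ has rank $k\ge1$. Lemma 3(a) guarantees that no call receives too many points. The features of $P(r,T)$ are the products of $\psi(t)$ with the features of the call belonging to $\psi$, taken to be 0 when $\psi(t)=0$.

We show by induction on $r$, and then on $T$, that $(2B^c)^rT^\gamma$ summands suffice. This is clear for $r=0$. For $r\ge1$, expand the first block of $h$ by Lemma 3(b). In a triple $(\psi,I,h')$, the piece is multiplied by $h'$ and by the later blocks of $h$. This product is a tuple for the call belonging to $\psi$, so we can expand it by induction.

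An interval of that call's stream is the restriction of an interval of the full stream, and intersecting with $I$ again gives an interval. So the summands have the required form. Their number is at most

$$B^c(2B^c)^{r-1}T^\gamma+(2B^c)^rT^\gamma\sum B^{-\gamma k}\le(2B^c)^rT^\gamma.$$

By the same induction, the total number of calls is at most $Y=(4B^c)^rT^{2c+2}$. Indeed, for $r\ge1$ it is at most

$$1+\frac Y4+Y\sum_{k\ge1}B^{2ck}B^{-(2c+2)k}\le1+\frac Y4+\frac Y3\le Y.$$

The features correspond to the calls with $r=0$, so $J\le Y$. Finally, $r=\lceil d/b\rceil$ gives $B^r\le2^dB=(2^d\log\ell)^{O(1)}$. ■

### 3.4. The Learning Algorithm

The learner uses standard multiplicative updates (Littlestone, 1988; Littlestone & Warmuth, 1994). Its analysis is a correlation argument of the type in (Hajnal et al., 1993).

**Proof of Theorem 2:** Let $W$ and $J$ be the bounds of Lemma 4 for length $T$, rounded up to integers, and put $N=2+2T^3qgJ$. Choose $T$ so that

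$$T\ge2304\,(psW)^2\ln N.\tag{3}$$

The right side is at most $(2^d\log\ell)^{O(1)}p^2s^2\log(2qg)\,T^{3\gamma}$. Hence a value of $T$ within the stated bound satisfies (3).

The learner works in *epochs*. After $T$ mistakes it completes the epoch and discards its state. Within an epoch, let $x_1,x_2,\dots$ be the examples on which it errs, and let $\lambda_t\in\{-1,1\}$ be their given labels.

After mistake $t$, the learner runs $\mathcal A$ on $x_t$ independently $g$ times. For each frame obtained it starts a copy of the algorithm of Lemma 4. This copy reads the images of $x_{t+1},x_{t+2},\dots$ under $(\pi_1,\dots,\pi_d)$, and its features are taken to be 0 up to step $t$. An epoch has at most $Tqg$ copies, for which room is reserved in advance.

The *attributes* are the constants $\pm1$ and the sequences $\pm[t\in I]\,\phi_j(t)$, over all copies, features and intervals $I\subseteq\{1,\dots,T\}$. There are at most $N$ of them. Each attribute $\xi$ has a weight $\omega_\xi$, initially 1. Let $\alpha=1/(48psW)$. On an example $x$ that arrives after $t-1$ mistakes, the learner proceeds as follows:

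- It computes the values $\xi(t)$ that would result from $x_t=x$, and predicts positive if and only if $\sum_\xi\omega_\xi\,\xi(t)>0$.
- If the prediction is right, it undoes this computation.
- Otherwise, it keeps the computation and multiplies each $\omega_\xi$ by $1+\alpha\lambda_t\xi(t)$.

The time bound follows from Lemma 4.

Consider a completed epoch. On a mistake, $\lambda_t\sum_\xi\omega_\xi\,\xi(t)\le0$, so the total weight never increases. Each weight therefore stays at most $N$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, every attribute satisfies

$$\sum_{t=1}^T\lambda_t\xi(t)\le\frac{\ln N}{\alpha}+\alpha T\le\frac{T}{24\,psW},\tag{4}$$

where the last step uses (3).

We may assume that all $w_j\ne0$, so that there are at most $p$ terms $u_j$, and that $-p\le\theta\le p+1$. Say that a term is *found* once the epoch has produced a frame that $s$-explains it. Define

$$F_t=\tfrac12-\theta+\sum_{u_j\text{ found before mistake }t}w_ju_j(x_t).$$

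Apply Lemma 4 to the first frame that explains each term. It shows that the sequence $F_t$ is a nonnegative combination of attributes with total coefficient at most $psW+p+\frac12\le3psW$. By (4), $\sum_t\lambda_tF_t\le T/8$.

Call a mistake *novel* if $x_t$ satisfies a term that has not yet been found. If a mistake is not novel and its label is right, then $\lambda_tF_t\ge\frac12$. In all cases $\lambda_tF_t\ge-2p-\frac12$. Suppose the epoch has $U$ novel mistakes and $\nu'$ wrong labels. Then

$$T/2-(2p+1)(U+\nu')\le T/8,$$

so $U+\nu'\ge T/(8p)$. By (3), $4p\le T/(24p)$. We conclude that every completed epoch has

$$U>4p\qquad\text{or}\qquad\nu'\ge T/(12p).$$

If $g=1$, each novel mistake finds a new term, so $U\le p$. Then at most $12p\nu/T$ epochs are completed, and there are at most $T+12p\nu$ mistakes.

In general, each novel mistake finds a new term with conditional probability at least $1-(1-1/g)^g\ge1/2$. Hence, given everything before the epoch, $\mathbb E[U]\le2p$, and $U>4p$ has probability at most $1/2$. On a sequence of any bounded length, the expected number $S$ of epochs started therefore satisfies

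$$S\le1+S/2+12p\,\mathbb E[\nu]/T.$$

The expected number of mistakes is at most $ST\le2T+24p\,\mathbb E[\nu]$. ■

**Proof of Theorem 1:** We turn each product explanation produced on an input $y$ into a frame. Delete from its lists the monomials that $y$ does not satisfy, and discard the explanation if a list becomes empty. This loses no explained monomial that $y$ satisfies. Pad with lists $\{\text{TRUE}\}$ to a common length $d=O(\log n)$.

For a list $L_i$, let $\pi_i(x)=(m(x))_{m\in L_i}$. Let $Z_i$ be the range of $\pi_i$, and let $H_i$ consist of the coordinate functions. This table has dimension at most $v$, and by Fact 2 it has polynomial size.

It remains to compute $Z_i$. Let $V_j\subseteq Z_i$ be the set of values $\pi_i(x)$ over those $x$ that agree with $y$ outside the first $j$ variables. The set $V_0$ contains only the all-ones vector. All members of $L_i$ are satisfied by $y$, so changing variable $j$ from its value in $y$ falsifies exactly those that mention it. Thus $V_j$ consists of the vectors of $V_{j-1}$, together with their copies in which those coordinates are set to 0. This computes $Z_i=V_n$ in polynomial time.

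Now apply Theorem 2 with $\mathcal U=\mathcal M$, $s=1$, unit weights, $\theta=1$ and $\nu=0$. ■

### 3.5. Some Learnable Classes

A *chain* is a family of sets of variables that is totally ordered by inclusion. A *skeleton* is a sequence of chains. It *generates* every union formed by taking one set from each chain.

**COROLLARY 1** *Suppose that a polynomial-time algorithm lists skeletons of $O(\log n)$ chains each, and that the variable set of every monomial in $\mathcal M$ is generated by one of them. Then $\mathcal C_{\mathcal M}$ is mistake-bound learnable.*

**Proof:** Given $y$, replace each set in each chain by the monomial on that set which $y$ satisfies. Each resulting list is totally ordered by implication, so its VC dimension is at most 1. Every member of $\mathcal M$ that $y$ satisfies is explained, and Theorem 1 applies with $g\equiv1$. ■

By exchanging the two labels, the same holds for CNF formulae whose clauses have such variable sets.

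**Example:** Let $w=\lceil n/\log n\rceil$. Let $\mathcal M$ contain all monomials, with arbitrary signs, in which every maximal run of consecutive variables has length at least $w$. Cut the variables into $O(\log n)$ segments of length at most $w$. No run lies strictly inside a segment, so a monomial meets each segment in the union of a prefix and a suffix, either of which may be empty. Corollary 1 applies with two chains per segment.

Polynomial explainability fails for this $\mathcal M$. An algorithm that outputs $q$ monomials, and includes each satisfied member of $\mathcal M$ with probability at least $1/g$, can exist only if every example satisfies at most $qg$ members. Here the all-ones example satisfies at least $w^{\lfloor n/2w\rfloor}=n^{\Omega(\log n)}$ members, obtained by choosing a prefix of length between $w$ and $2w-1$ in each block of $2w$ variables. □

The next corollary uses a growing grid, an idea from (Beimel & Kushilevitz, 1998).

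**COROLLARY 2** *Unions of $p$ axis-parallel boxes in $\{0,\dots,2^\beta-1\}^d$ are learnable by a deterministic on-line algorithm whose number of mistakes and time per example are $(2^dp\beta)^{O(1)}$.*

**Proof:** For each coordinate keep a set of at most $C$ cut points, initially $\{0,2^\beta\}$. Its table has the cells between consecutive cut points as points, and the half-open intervals between cut points as functions. The table has dimension at most 2 and size at most $C^2$.

Run the learner of Theorem 2 for the products of this one frame, with $q=g=s=1$. Its mistake bound is $T\le(2^dp\log C)^{O(1)}$. If it makes $T+1$ mistakes, add in each coordinate the endpoints of all dyadic intervals that contain that coordinate of a mistaken example, and restart.

Write each side of each target box as a union of at most $2\beta$ dyadic intervals. Call such an interval *known* if both its endpoints are cut points. Shrink each side to the convex hull of its known intervals, dropping boxes that become empty. The shrunken boxes are products of the frame, so $T+1$ mistakes cannot all be labeled according to their union. Some mistaken example therefore lies in a target box but outside the shrunken one, and a new interval becomes known.

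Hence there are at most $2\beta dp$ restarts. It suffices that $C\ge2+4\beta(\beta+1)dp(T+1)$, which holds for some $C=(2^dp\beta)^{O(1)}$. ■

Theorem 2 is not confined to intervals. For instance, let an example be a sequence of $O(\log n)$ points of the $n\times n$ grid, and let a term require each point to lie in its own disc or triangle. A single frame explains all such terms, so polynomial-size majorities of them are mistake-bound learnable.

## 4. Learning Visual Concepts

We follow the terminology of (Kushilevitz & Roth, 1996). A *shape* is a set of pixels in an $n\times n$ picture, and a *pattern* assigns a bit to each pixel of a shape. For a family $\mathcal P$ of patterns, a concept in $\mathcal C_{\mathcal P}$ accepts the pictures that contain one of polynomially many chosen members of $\mathcal P$. Kushilevitz and Roth learn $\mathcal C_{\mathcal P}$ when the shapes can be enumerated in polynomial time. It is enough to enumerate skeletons.

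**THEOREM 3** *Suppose that the shapes of $\mathcal P$ are generated by a family of skeletons that can be listed in polynomial time, each with $O(\log n)$ chains. Then $\mathcal C_{\mathcal P}$ is mistake-bound learnable.*

**Proof:** A pattern is a monomial over the $n^2$ pixels, and its shape is its variable set. Apply Corollary 1. ■

**COROLLARY 3** *$\mathcal C_{\mathcal P}$ is mistake-bound learnable when $\mathcal P$ consists of all patterns on either of the following families of shapes.*

- *The picture is divided into $O(\log n)$ fixed vertical strips. A shape has one full-width rectangle in each strip, and all its rectangles meet a common row.*
- *A shape has a central pixel, around which the plane is divided into $O(\log n)$ sectors with fixed directions. In each sector it contains the pixels up to some radius, chosen separately for each sector.*

**Proof:** For the first family, use one skeleton for each common row, with two chains per strip, growing upward and downward. For the second, use one skeleton for each central pixel, with one chain per sector. ■

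With $\log n$ strips, the first family has $n^{\Theta(\log n)}$ shapes, so it cannot be enumerated in polynomial time.

## 5. Noisy Data

### 5.1. Obstruction Noise

For a pattern $P$, let $f_{P,k}$ accept a picture if its restriction to the shape of $P$ is obtained from $P$ by turning at most $k$ zeros into ones. Kushilevitz and Roth PAC-learn a single such function, for any $k$, and point out that their method does not handle two patterns. For logarithmic $k$ we can handle polynomially many.

**THEOREM 4** *Suppose that the shapes of $\mathcal P$ can be listed in polynomial time and that $k=O(\log n)$. Then disjunctions of polynomially many functions $f_{P,k}$, $P\in\mathcal P$, are mistake-bound learnable.*

**Proof:** Given a picture $y$, we output one frame for each shape $S$. Let $D(x)$ be the set of pixels of $S$ that are 1 in $y$ and 0 in $x$. For $i\le k+1$, let $\pi_i(x)$ be the $i$-th pixel of $D(x)$ in a fixed order, or a blank if there is none. Let $H_i$ consist of the indicators of single values. Let $\pi_{k+2}(x)$ be the number of ones of $x$ in $S$, and let $H_{k+2}$ consist of the indicators of initial segments. All these tables have dimension at most 1 and size at most $n^2+1$.

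Suppose that $P$ has shape $S$ and $f_{P,k}(y)=1$. Let $A$ be the set of at most $k$ pixels where $y$ differs from $P$. Then $f_{P,k}(x)=1$ exactly when $D(x)\subseteq A$ and $\pi_{k+2}(x)$ exceeds the number of ones of $P$ by at most $k$. Splitting according to the value of $D(x)$ writes $f_{P,k}$ as a sum of at most $2^k$ products. Apply Theorem 2 with $d=k+2$, $s=2^k$ and $g=1$. ■

### 5.2. Malicious Noise

In the malicious error model (Kearns & Li, 1993), each example is replaced with probability $\beta$ by a labeled example of an adversary's choice. Kushilevitz and Roth tolerate a rate of about $\epsilon/(p^2q)$, where $q$ is the number of explanations. For an explicit set of monomials, Winnow is known to be more robust (Littlestone, 1991). The next theorem gives a rate independent of $q$ for all product explainable classes.

**THEOREM 5** *Every product explainable class is PAC-learnable to error $\epsilon$ under malicious noise of rate $\beta\le\epsilon/(1000p)$.*

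**Proof:** Run the learner of Theorem 1 on $r=\lceil100T/\epsilon\rceil$ examples, and keep the predictor it holds just before a uniformly random one of them. The expected number of wrong labels is at most $\beta r$. By Theorem 2, the expected error of this predictor is at most

$$\frac{2T/r+24p\beta}{1-\beta}\le\frac{\epsilon}{20}.$$

So its error is at most $\epsilon/4$ with probability at least $4/5$.

For confidence $1-\delta$, repeat this $O(\log(2/\delta))$ times, and select the best predictor on a fresh sample of size $O(\epsilon^{-2}\log(2/\delta))$. By Hoeffding's inequality, with probability at least $1-\delta$ three things hold: some predictor has error at most $\epsilon/4$; at most an $\epsilon/8$ fraction of the sample is replaced; and before replacement all empirical errors are within $\epsilon/8$ of the true ones. The selected predictor then has error at most $3\epsilon/4$. ■

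## 6. Discussion

The bound on the VC dimension cannot simply be dropped. Every monomial with $\lfloor\log n\rfloor$ literals is explained by that many copies of the list of all literals true in the example. Under a subexponential LWE assumption, polynomial-size DNF formulae with such terms are not PAC-learnable in polynomial time (Vardi, 2026).

Even a slight relaxation of either parameter meets the junta problem. Let $k=\lfloor\log n\rfloor$, and let $K(n)$ tend to infinity arbitrarily slowly. Consider the functions that depend on $k$ of the first $Kk$ variables. Each is a disjunction of at most $n$ monomials with exactly $k$ literals, and these monomials can be explained in two ways.

- Use $Kk$ lists of dimension at most 1, each containing TRUE and one literal of the example.
- Split the variables into $k$ groups of size $K$, and try all of the at most $4^k$ ways to specify how many literals come from each group. Each choice gives $k$ lists with $K$ members, and so of dimension at most $\log K$.

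Thus extending Theorem 1 to $\omega(\log n)$ lists, or to lists of dimension $\omega(1)$, would learn $k$-juntas on $\omega(k)$ variables in time $2^{O(k)}$. We know of no such algorithm. This is a barrier and not a lower bound.

The learner's hypothesis is not a DNF formula, and its exponents, though constant, are large. Its mistake bound is nearly quadratic in $p$, so Winnow remains preferable when the explanations can be listed. We leave open whether the same running time is possible with a number of mistakes that is linear in $p$ and polynomial in $d$.

## References

Alon, N., O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, & E. Yogev. (2021). Adversarial laws of large numbers and optimal regret in online classification. In *Proceedings of STOC '21*.

Assouad, P. (1983). Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282.

Atıcı, A. & R. A. Servedio. (2008). Learning unions of $\omega(1)$-dimensional rectangles. *Theoretical Computer Science*, 405:209–222.

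Beimel, A. & E. Kushilevitz. (1998). Learning boxes in high dimension. *Algorithmica*, 22:76–90.

Ben-David, S., N. H. Bshouty, & E. Kushilevitz. (1997). A composition theorem for learning algorithms with applications to geometric concept classes. In *Proceedings of STOC '97*.

Bentley, J. L. (1980). Multidimensional divide-and-conquer. *Communications of the ACM*, 23:214–229.

Blum, A. (1992). Learning boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386.

Blum, A., L. Hellerstein, & N. Littlestone. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50:32–40.

Bshouty, N. H. (1998). A new composition theorem for learning algorithms. In *Proceedings of STOC '98*.

Chan, T. M. (2017). Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. In *Proceedings of SoCG '17*.

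Chazelle, B. & E. Welzl. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4:467–489.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929.

Hajnal, A., W. Maass, P. Pudlák, M. Szegedy, & G. Turán. (1993). Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46:129–154.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69:217–232.

Haussler, D., M. Kearns, N. Littlestone, & M. K. Warmuth. (1991). Equivalence of models for polynomial learnability. *Information and Computation*, 95:129–161.

Kearns, M. & M. Li. (1993). Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22:807–837.

Klivans, A. R. & R. A. Servedio. (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68:303–318.

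Kushilevitz, E. & D. Roth. (1996). On learning visual concepts and DNF formulae. *Machine Learning*, 24:65–85.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

Littlestone, N. (1991). Redundant noisy attributes, attribute errors, and linear-threshold learning using Winnow. In *Proceedings of COLT '91*.

Littlestone, N. & M. K. Warmuth. (1994). The weighted majority algorithm. *Information and Computation*, 108:212–261.

Maass, W. & M. K. Warmuth. (1998). Efficient learning with virtual threshold gates. *Information and Computation*, 141:66–83.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory A*, 13:145–147.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*, 27:1134–1142.

Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
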